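# The Minimax Rate of Private Convex Learning under Data Poisoning, and Gaussian Noise as an Optimal Defense

Claude

*Autonomous unpublished manuscript*

## Abstract

Private and robust training algorithms usually combine a robust gradient aggregator with a privacy mechanism such as Propose-Test-Release (PTR). Their guarantees typically concern the training loss or assume fresh gradients. This leaves open how small the *test* loss can be when the training set is poisoned. We answer this question for convex, $R$-Lipschitz losses on a $d$-dimensional Euclidean ball of radius $D$. An adversary inspects $n$ i.i.d. records and replaces an $\eta$ fraction of them before training begins. The learner must be $(\alpha,\rho\alpha)$-Rényi differentially private for every $\alpha>1$. We prove that the minimax expected excess risk is, up to universal constants,

$$
RD\cdot\min\left\{1,\ \frac1{\sqrt n}+\frac{\sqrt d}{n\sqrt\rho}+\eta+\min\left\{\sqrt\eta,\ \eta^{3/4}\Big(\frac dn\Big)^{1/4}\right\}\right\}.
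$$

The last term is absent when the corruption does not depend on the sample, and non-private learners must pay it as well. The rate is attained by noisy gradient descent on a random half of the data, with no robust aggregator. The noise contributes to the defense: for $d=n$ and small $\eta$, removing it raises the algorithm's worst-case cost of poisoning from $\eta^{3/4}$ to $\sqrt\eta$. Finally, suppose the gradients have variance at most $\sigma^2R^2$ in every direction, with $\sigma^2\le\eta\le1/12$. For large samples in an explicit overparameterized range of $d$, the minimax risk is then of order $RD\,(\sigma\sqrt\eta)^{1/2}$, rather than the familiar $RD\,\sigma\sqrt\eta$.

## 1 Introduction

Training data collected from many people can be both sensitive and untrustworthy. Differential privacy (DP) [DMNS06] limits what a model reveals about any one record. Robustness limits the damage that a group of corrupted records can do. A learning algorithm often needs both.

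The usual approach replaces the mean gradient by a robust statistic and then privatizes that statistic. Wang, Mahloujifar, Wang, Jia and Mittal [WMW+22] developed a Rényi DP (RDP) analysis of Propose-Test-Release [DL09] for this purpose and applied it to trimmed-mean SGD. Their experiments measure test accuracy after training on a fixed, corrupted dataset. Their convergence theorem, however, treats every honest gradient as an unbiased estimate of the population gradient. That assumption can fail on a fixed dataset, because an attacker who has seen the data can steer the model toward places where the honest records are unrepresentative.

We therefore ask: *what is the smallest test loss that a private learner can guarantee on a poisoned training set?*

Consider the basic setting of convex Lipschitz losses, with $R=D=1$. On clean data the answer is $1/\sqrt n+\sqrt d/(n\sqrt\rho)$, the RDP form of the rate in [BFTT19]. Corrupting an $\eta$ fraction of the records moves every averaged gradient by at most $2\eta$, so one might expect an additional cost of order $\eta$. This is correct for the training loss. We show that for the test loss the cost has three regimes.

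| Dimension | Cost of poisoning |
|---|---|
| $d\le\eta n$ | $\eta$ |
| $\eta n\le d\le n/\eta$ | $\eta^{3/4}(d/n)^{1/4}$ |
| $d\ge n/\eta$ | $\sqrt\eta$ |

Our upper and lower bounds match for all parameters, without logarithmic factors. To our knowledge, no lower bound on this cost beyond $\Omega(\eta)$ was known, and the best available upper bound at $d=n$ was $O(\sqrt\eta)$.

**Technical Overview.** The lower bound splits the parameter into $k$ blocks. In every block but one, the data recommends a direction that is safe to follow. In the remaining block all candidate directions are harmful, but there are so many that the sample fails to expose some of them. The adversary picks one of these and forges a recommendation for it. The $k$ blocks now look alike. The learner must either give up a constant share of the benefit of the real recommendations or follow the forged one. Both choices cost $\Omega(\eta\sqrt k)$, and the construction allows $k$ of order $\min\{1/\eta,\sqrt{d/(\eta n)}\}$.

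For the upper bound, we run noisy gradient descent on a random half of the poisoned data. The adversary moves before the split, so stability shows that the model fits the unused half. We must then pass from that half to the population. Given the clean records of the training half, the unused half can influence the model only through the poisoned records. The RDP guarantee for groups bounds this influence by a divergence $K$. Stability also shows that the poison moves the model by a small distance $a$. We combine the two facts so that the resulting error is their *product* $aK/n$. This product yields the exponent $3/4$.

**Implications for Private and Robust ML.** Under the Lipschitz assumption alone, no aggregation rule, with or without PTR, improves on the Gaussian mechanism by more than a constant factor in worst-case risk. Moreover, the noise added for privacy can reduce the risk by a polynomial factor. Robust statistics do help when the gradients have small variance. In high dimension, however, the best achievable test loss is only the square root of their usual guarantee.

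## 2 Related Work

Optimal rates for private stochastic convex optimization on clean data are due to [BFTT19]. The stability of noisy gradient descent on nonsmooth losses was established in [BFGT20], and we use their argument.

Work on private and Byzantine-robust optimization includes [GGP+21, WMW+22, AGG+23, IMG+26, XIY+26]. In particular, [AGG+23] gives nearly tight bounds on the training error when the server is untrusted. Private and robust estimation of means and moments is studied in [LKKO21, KMV22]. Group privacy was proposed as a defense against poisoning in [MZH19]. That argument needs the output distributions on clean and poisoned data to be close, so it covers only a few poisoned records. In our intermediate regime the divergence bound is of order $\sqrt{\eta nd}$, and that argument gives nothing.

For robust stochastic optimization without privacy, see [DKK+19, PSBR20, GLZW25]. These results reach the error level of robust mean estimation once $n$ is sufficiently large compared with $d$. Two other known tools give upper bounds in our setting. Stability of regularized risk minimization [BE02, SSSS10] gives $O(\sqrt\eta+1/\sqrt n)$. The analysis of approximate empirical minimizers in [CLY24] gives $\tilde O(\eta+d/n+1/\sqrt n)$. We borrow from [CLY24] the idea of applying multiplicative concentration to Bregman divergences. Our change of measure is a PAC-Bayes argument [Cat07] with a prior built from part of the sample [APS06].

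Losses with exponentially many directions, some of which the sample misses, were introduced in [SSSS10, Fel16] to show that *some* empirical minimizers overfit. We use that gadget inside each block of a construction that defeats *every* learner. Generalization of particular robust distributed methods is studied in [BLGB25].

Adversaries that see the sample have been separated from those that do not for feature selection [DGJ+21] and mean testing [CHL+23]. In the other direction, subsampling makes the two equivalent when the sample is large enough relative to the description length of a record [BV25]. Our theorem determines the size of this gap for convex learning.

## 3 Background

This section fixes the privacy notion, the learning problem and the attack model. Norms are Euclidean, and $c,C$ denote positive universal constants.

**Rényi Differential Privacy.** Two datasets of size $n$ are adjacent if they differ in one record. We write $D_\alpha$ for the Rényi divergence of order $\alpha$ and $D_1$ for the KL divergence.

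**Definition 3.1** ([Mir17, BS16]). An algorithm $\mathcal M$ is *$\rho$-private* if it is $(\alpha,\rho\alpha)$-RDP for all $\alpha>1$. That is, $D_\alpha(\mathcal M(S)\|\mathcal M(\tilde S))\le\rho\alpha$ for all adjacent $S,\tilde S$ and all $\alpha>1$. The value $\rho=\infty$ imposes no constraint.

This notion is also called zero-concentrated DP. We use three standard facts [Mir17, BS16].

- For Gaussians, $D_\alpha(\mathcal N(u,s^2I)\|\mathcal N(v,s^2I))=\alpha\|u-v\|^2/(2s^2)$.
- Divergence bounds add under adaptive composition and are preserved by post-processing.
- If $\mathcal M$ is $\rho$-private and two datasets differ in $k$ records, the KL divergence between the outputs is at most $\rho k^2$.

**Stochastic Convex Optimization.** Let $\Theta\subset\mathbb R^d$ be the ball of radius $D$ around the origin. For every record $z$ in a universe $\mathcal Z$, the loss $\ell(\cdot,z)$ is convex and $R$-Lipschitz on $\mathbb R^d$. We write $\nabla\ell$ for a fixed choice of subgradient. For a distribution $P$ on $\mathcal Z$, the population loss and the excess risk are

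$$
L(\theta)=\mathbb E_{z\sim P}\,\ell(\theta,z),\qquad \mathcal E(\theta)=L(\theta)-\min_\Theta L .
$$

The average loss on a tuple $U$ of records is $L_U$. Rescaling multiplies all risks by $RD$, so **we take $R=D=1$ from now on**.

**Attack Model.** A clean sample $S=(z_1,\dots,z_n)$ is drawn from $P^n$, where $n\ge2$. The adversary knows $P$, $S$ and the algorithm, but not the algorithm's random coins. It replaces at most $F$ records by arbitrary elements of $\mathcal Z$, and the learner receives the result $S'$. Here $F\in\{0,\dots,n\}$ is known to the learner, and $\eta=F/n$. This is the strong contamination model of robust statistics. Privacy is required with respect to the learner's input.

**Definition 3.2** (Minimax risk).

$$
\mathfrak R(n,d,\eta,\rho)=\sup_{\mathcal Z,\ell}\ \inf_{\rho\text{-private }\mathcal M}\ \sup_{P,\ \text{adversary}}\ \mathbb E\,\mathcal E(\mathcal M(S')).
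$$

## 4 The Minimax Rate of Private and Robust Convex Learning

We first state the main result and then its two halves. All proofs are in Appendix A.

**Theorem 4.1** (Main result). *For all $n\ge2$, $d\ge1$, $F\in\{0,\dots,n\}$ and $\rho\in(0,\infty]$, the risk $\mathfrak R(n,d,\eta,\rho)$ is within universal constant factors of*

$$
\min\left\{1,\ \frac1{\sqrt n}+\frac{\sqrt d}{n\sqrt\rho}+\eta+\psi\right\},
\qquad\text{where}\quad
\psi=\min\left\{\sqrt\eta,\ \Big(\frac{\eta^3d}{n}\Big)^{1/4}\right\}.
$$

**Remark 4.2.** **(1)** Suppose instead that the records are i.i.d. from a distribution within total variation distance $\eta$ of $P$. Then every excess risk changes by $O(\eta)$, so there is no term $\psi$. This term is the cost of the adversary having seen the sample. **(2)** For a target risk $\beta$ with $C\eta\le\beta\le c\sqrt\eta$, the theorem gives a sample complexity of order

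$$
\frac1{\beta^2}+\frac{\sqrt d}{\beta\sqrt\rho}+\frac{d\,\eta^3}{\beta^4}.
$$

In this range, robustness forces linear growth in $d$, whereas privacy forces only $\sqrt d$.

### 4.1 An Attack on Every Learner

Our hard instance has $k$ blocks of dimension about $d/k$, and each block contains $e^{\Omega(d/k)}$ nearly orthogonal directions. A record may *recommend* a direction, through a hinge loss that rewards moving a distance $1/\sqrt k$ along it. It also *penalizes* each unsafe direction with probability $p$.

Each safe direction is recommended by about $\eta n$ records, so the adversary can afford to forge one recommendation. Ignoring all recommendations costs about $\eta\sqrt k$, and following the forged one costs about $p/\sqrt k$. These costs balance at $p\approx\eta k$. An unsafe direction escapes all $n$ records with probability about $e^{-pn}$, so the attack needs $d/k\gtrsim\eta kn$. Together with $p\le1$, this determines $k$.

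**Theorem 4.3** (Lower bound). *For all $n,d,F$ we have $\mathfrak R(n,d,\eta,\infty)\ge c\,(\eta+\psi)$.*

### 4.2 Noisy Gradient Descent on a Random Half

The matching algorithm has a single parameter $\lambda$. It sets both the total step length, $1/\lambda$, and the size of the time-averaged noise, about $\lambda$.

> **Algorithm 1: Noisy gradient descent on a random half.**
>
> **Input:** records $z'_1,\dots,z'_n$ and a parameter $\lambda>0$.
>
> 1. Set $m=\lfloor n/2\rfloor$, $T=m^2$, $\gamma=1/(\lambda T)$, $s^2=\lambda^2T/d$ and $\theta_1=0$.
> 2. Draw a uniformly random set $I\subset[2m]$ of size $m$.
> 3. For $t=1,\dots,T$, draw $\xi_t\sim\mathcal N(0,s^2I_d)$ and set
> $$\theta_{t+1}=\mathrm{Proj}_\Theta\Big(\theta_t-\gamma\Big(\tfrac1m\textstyle\sum_{i\in I}\nabla\ell(\theta_t,z'_i)+\xi_t\Big)\Big).$$
> 4. Return $\hat\theta=\frac1T\sum_{t=1}^T\theta_t$.

Poisoning moves the output by at most $a\approx\eta/\lambda$. It changes the output distribution by a KL divergence of at most $K\approx d\eta^2/\lambda^2$. The two bounds below correspond to paying $a$ and $aK/n$, respectively.

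**Theorem 4.4** (Upper bound). *Algorithm 1 is $2d/(\lambda m)^2$-private. Let $\kappa=\lambda+7/(\lambda m)$ and $\bar\eta=F/m\le3\eta$. For every $P$ and every adversary,*

$$
\mathbb E\,\mathcal E(\hat\theta)\le\min\left\{\kappa+\frac{6\bar\eta}{\lambda},\quad 4\kappa+8\bar\eta+\frac{48\,d\,\bar\eta^3}{m\lambda^3}\right\}.
$$

**Remark 4.5.** **(1)** The algorithm uses $O(n^3)$ subgradient evaluations. It never reads the unused half, which appears only in the analysis. **(2)** In the intermediate regime, when $\psi\ge1/\sqrt n$, the choice $\lambda=\psi$ is optimal even without a privacy constraint. It is automatically $O(\sqrt{d/F^3})$-private.

## 5 Consequences for Private and Robust Gradient Methods

We now examine the roles of noise and of robust statistics separately.

**The Noise Is Part of the Defense.** Without noise, a weak push from the adversary is enough to single out one of $e^{\Omega(d)}$ directions. No choice of step size compensates for this.

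**Theorem 5.1** (Removing the noise). *Let $n\ge4$ be even, $1\le F\le n/2$ and $d\ge2048F$. Run Algorithm 1 with all $\xi_t=0$. For every $\lambda>0$ there are a loss, a distribution and an adversary for which*

$$
\mathbb E\,\mathcal E(\hat\theta)\ge c\sqrt{\eta\,\min\{1,d/n\}} .
$$

For example, let $d=n$ and $n^{-2/3}\le\eta\le1/2048$. The noiseless algorithm has worst-case risk $\Omega(\sqrt\eta)$, while the noisy one achieves $O(\eta^{3/4})$.

**Robust Statistics under Bounded Variance.** Robust aggregators are designed for gradients that vary much less than their norm bound allows. We say that $P$ has *gradient variance at most $\sigma^2$* if

$$
\mathrm{Var}_{z\sim P}\big(\ell(\theta,z)-\ell(\theta',z)\big)\le\sigma^2\|\theta-\theta'\|^2\qquad\text{for all }\theta,\theta'\in\mathbb R^d .
$$

For differentiable losses, this says that the gradient covariance is at most $\sigma^2I$ everywhere. The gradient at a fixed point can then be robustly estimated with error of order $r=\sigma\sqrt\eta$. This improves on $\eta$ when $\sigma<\sqrt\eta$. In high dimension, the test loss improves only to $\sqrt r$.

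**Theorem 5.2** (Bounded variance). *Let $0<\eta\le1/12$, $0<\sigma\le\sqrt\eta$ and $r=\sigma\sqrt\eta$. Restrict Definition 3.2 to distributions with gradient variance at most $\sigma^2$.*

1. *If $d\ge Cn\log(2/\sigma)/r$, the minimax risk is at least $c\sqrt r$, even for $\rho=\infty$.*
2. *If $n\ge2/r^2$, the minimax risk is at most $C\big(\sqrt r+\sqrt d/(r^2n\sqrt\rho)\big)$.*

*In particular, it is of order $\sqrt r$ when $n\ge2/r^2$ and $Cn\log(2/\sigma)/r\le d\le\rho r^5n^2$.*

For fixed $\sigma,\eta,\rho$, this covers the whole range $n\ll d\ll n^2$. The learner in part 2 uses trimmed means of loss differences, and we do not claim that it is efficient.

**Byzantine Failures.** Suppose each record is held by a worker, and $F$ faulty workers know the training set. They can answer every query as if they held the poisoned records. Our lower bounds therefore apply to every gradient aggregation rule in this model, including trimmed-mean SGD with PTR.

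Conversely, the first risk bound of Theorem 4.4 still holds if, at each step, any $F$ gradients are replaced by arbitrary vectors of norm at most one (see Lemma A.1). The cost $\sqrt\eta$ for $d\ge n/\eta$ is thus also tight for Byzantine failures.

## 6 Conclusion and Limitation

We determined the minimax test loss of private convex Lipschitz learning under data poisoning. Once the dimension is much larger than the number of poisoned records, seeing the sample gives the adversary an advantage that no learner can remove. Gaussian noise, combined with a random split, limits that advantage optimally.

Our hard instances are nonsmooth and have exponentially many linear pieces, so smooth or otherwise structured losses may admit better rates. The $\eta^{3/4}$ upper bound requires the corruption to be chosen before the split. We have not proved it for Byzantine workers who observe the training run. Theorem 5.2 is tight only in the stated range, and the variance-dependent rate in other dimensions remains open.

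## Appendix A: Proofs

We use the Donsker–Varadhan inequality: for distributions $Q,Q^0$ and a bounded function $\phi$,

$$
\mathbb E_Q\,\phi\le D_1(Q\|Q^0)+\log\mathbb E_{Q^0}\,e^{\phi}.\tag{1}
$$

### A.1 Privacy and Risk of Algorithm 1 (Theorem 4.4)

Let $\Gamma(U,\xi)$ be the output of steps 3–4 on a tuple $U$ of $m$ records with noise sequence $\xi$. It does not depend on the order of $U$. We first record three standard properties; part (ii) follows [BFGT20].

**Lemma A.1.** *Let $U,U'$ be fixed tuples that differ in at most $k\ge1$ positions.*

- *(i) For every fixed $u\in\Theta$, $\ \mathbb E\,L_U(\Gamma(U,\xi))-L_U(u)\le\lambda+1/(2\lambda m^2)$.*
- *(ii) For every $\xi$, $\ \|\Gamma(U,\xi)-\Gamma(U',\xi)\|\le6k/(\lambda m)$. The same bound holds if the second run instead uses $U$, with at most $k$ subgradients per step replaced by arbitrary vectors of norm at most one.*
- *(iii) For every $\alpha\ge1$, the laws of the two outputs satisfy $D_\alpha\le2\alpha dk^2/(\lambda m)^2$.*

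*Proof.* (i) Let $v_t$ be the averaged subgradient at step $t$. Projection is nonexpansive, and $\xi_t$ is centered and independent of $\theta_t$. Hence

$$
\mathbb E\|\theta_{t+1}-u\|^2\le\mathbb E\|\theta_t-u\|^2-2\gamma\,\mathbb E\langle v_t,\theta_t-u\rangle+\gamma^2(1+ds^2).
$$

Summing over $t$ and using convexity bounds the suboptimality by

$$
\frac1{2\gamma T}+\frac\gamma2(1+ds^2)=\lambda+\frac1{2\lambda m^2}.
$$

(ii) Let $\delta_t=\|\theta_t-\theta'_t\|$. Subgradients of a convex function are monotone. So the terms shared by the two runs contribute nonnegatively to $\langle v_t-v'_t,\theta_t-\theta'_t\rangle$, and the other terms contribute at least $-2k\delta_t/m$. Since $\|v_t-v'_t\|\le2$,

$$
\delta_{t+1}^2\le\delta_t^2+4\gamma k\delta_t/m+4\gamma^2 .
$$

Thus $\delta=\max_{t\le T}\delta_t$ satisfies $\delta^2\le4\gamma Tk\delta/m+4\gamma^2T$. It follows that

$$
\delta\le\frac{4\gamma Tk}m+2\gamma\sqrt T=\frac{4k+2}{\lambda m}\le\frac{6k}{\lambda m}.
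$$

The same bound holds for the averaged iterates.

(iii) At a common iterate, the two averaged subgradients differ by at most $2k/m$. Composing $T$ Gaussian mechanisms gives $\alpha T(2k/m)^2/(2s^2)=2\alpha dk^2/(\lambda m)^2$. ∎

Write $J=[2m]\setminus I$. The next lemma shows that the output fits the unused half of *any* dataset fixed before the split.

**Lemma A.2.** *For every fixed $S'$ and $u\in\Theta$, $\ \mathbb E_{I,\xi}\big[L_{S'_J}(\Gamma(S'_I,\xi))-L_{S'_J}(u)\big]\le\kappa$.*

*Proof.* Draw $i\in I$ and $j\in J$ uniformly, and let $I'=(I\setminus\{i\})\cup\{j\}$. The pairs $(I',j)$ and $(I,i)$ have the same law. By Lemma A.1(ii),

$$
\mathbb E\,\ell(\Gamma(S'_I,\xi),z'_j)\le\mathbb E\,\ell(\Gamma(S'_{I'},\xi),z'_j)+\frac6{\lambda m}=\mathbb E\,L_{S'_I}(\Gamma(S'_I,\xi))+\frac6{\lambda m}.
$$

Now apply Lemma A.1(i) and the identity $\mathbb E\,L_{S'_I}(u)=\mathbb E\,L_{S'_J}(u)$. ∎

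*Proof of Theorem 4.4.* The set $I$ is independent of the data. Privacy therefore follows from Lemma A.1(iii) with $k=1$, even if $I$ is released.

**Step 1: comparison with the clean run.** Let $\hat\theta=\Gamma(S'_I,\xi)$ and $\theta^0=\Gamma(S_I,\xi)$, and let $\theta^*$ minimize $L$ over $\Theta$. Given $I$, the records $S_J$ are i.i.d. from $P$ and independent of $\theta^0$. Lemma A.2 applied to $S$, together with Lemma A.1(ii), gives

$$
\mathbb E\,\mathcal E(\theta^0)\le\kappa,\qquad\|\hat\theta-\theta^0\|\le6\bar\eta/\lambda.\tag{2}
$$

This proves the first bound, and also the second if $F=0$. Assume from now on that $F\ge1$.

**Step 2: a nonnegative decomposition.** For finite convex losses, every element of $\partial L(\theta^*)$ is the expectation of a measurable selection of subgradients [Ber73]. By optimality of $\theta^*$, we can therefore choose $g_z\in\partial\ell(\theta^*,z)$ whose mean $g$ satisfies

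$$
h(\theta):=\langle g,\theta-\theta^*\rangle\ge0\qquad\text{for all }\theta\in\Theta.
$$

Define

$$
B_z(\theta)=\ell(\theta,z)-\ell(\theta^*,z)-\langle g_z,\theta-\theta^*\rangle .
$$

Each $B_z$ is nonnegative and $2$-Lipschitz. Let $B$ be its mean under $P$, so that $\mathcal E=B+h$. Let $B_J$ and $g_J$ be the averages of $B_z$ and $g_z$ over the *clean* records $S_J$. Then

$$
B_J(\hat\theta)+h(\hat\theta)=L_{S_J}(\hat\theta)-L_{S_J}(\theta^*)-\langle g_J-g,\hat\theta-\theta^*\rangle .
$$

Replacing $S_J$ by $S'_J$ changes the loss difference by at most $4\bar\eta$. Also $\mathbb E\|g_J-g\|\le1/\sqrt m$ and $\|\hat\theta-\theta^*\|\le2$. Since $(I,\xi)$ is independent of $(S,S')$, Lemma A.2 applies conditionally on $(S,S')$. Using $\kappa\ge2\sqrt{7/m}$, we obtain

$$
\mathbb E\big[B_J(\hat\theta)+h(\hat\theta)\big]\le\kappa+4\bar\eta+\frac2{\sqrt m}\le\frac32\kappa+4\bar\eta.\tag{3}
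$$

**Step 3: truncation.** Let $a=12\bar\eta/\lambda$ and $H_z=\min\{B_z,a\}/a\in[0,1]$. Define $H$ and $H_J$ by averaging as above. By (2), we have $(B_z(\hat\theta)-a)_+\le B_z(\theta^0)$ for every $z$. Hence $B_z(\hat\theta)\le aH_z(\hat\theta)+B_z(\theta^0)$. Since $B\le\mathcal E$ on $\Theta$,

$$
\mathbb E\,B(\hat\theta)\le a\,\mathbb E\,H(\hat\theta)+\kappa.\tag{4}
$$

**Step 4: change of measure.** Given $(I,S,S')$, let $Q$ and $Q^0$ be the laws of $\hat\theta$ and $\theta^0$. Lemma A.1(iii) gives

$$
D_1(Q\|Q^0)\le K:=2d\bar\eta^2/\lambda^2 .
$$

Put $\phi(\theta)=m\big(\tfrac12H(\theta)-H_J(\theta)\big)$. For $x\in[0,1]$ we have $e^{-x}\le1-x/2$. So for each fixed $\theta$,

$$
\mathbb E_{S_J}\,e^{\phi(\theta)}\le e^{mH(\theta)/2}\big(1-H(\theta)/2\big)^m\le1 .
$$

The law $Q^0$ depends only on $S_I$, which is independent of $S_J$ given $I$. Therefore $\mathbb E\,\mathbb E_{Q^0}e^\phi\le1$. Taking expectations in (1) and applying Jensen's inequality gives $\mathbb E\,\phi(\hat\theta)\le K$. Since $aH_J\le B_J$, this implies

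$$
a\,\mathbb E\,H(\hat\theta)\le2\,\mathbb E\,B_J(\hat\theta)+2aK/m.\tag{5}
$$

Combining (3), (4) and (5), and using $h\ge0$,

$$
\mathbb E\,\mathcal E(\hat\theta)\le2\,\mathbb E\big[B_J(\hat\theta)+h(\hat\theta)\big]+\kappa+\frac{2aK}m\le4\kappa+8\bar\eta+\frac{48\,d\,\bar\eta^3}{m\lambda^3}.\qquad∎
$$

### A.2 The Lower Bound (Theorem 4.3)

For every $b\ge1$ there is a set $\mathcal U_b$ of $\lceil e^{b/1024}\rceil$ unit vectors in $\mathbb R^b$ whose pairwise inner products are less than $1/16$. Indeed, two random normalized sign vectors violate this condition with probability at most $e^{-b/512}$, and there are fewer than $e^{b/512}$ pairs.

We give the construction with extra parameters, so that it also serves for Theorem 5.2. For Theorem 4.3 the reader may take $k_1=\tau=1$.

**Lemma A.3.** *Let $F\ge1$ and $q=\eta/4$. Let $k=k_1k_2\ge4$ for positive integers $k_1,k_2$. Suppose that $\tau>0$ and $p\in(0,1)$ satisfy*

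$$
qk_2\le1,\qquad\tau\sqrt{k_1}\le1,\qquad q\tau k\le p,\qquad\lfloor d/k\rfloor\ge1024\,n\log\frac1{1-p}.
$$

*Then there is a convex $1$-Lipschitz loss for which every learner has expected excess risk at least $\eta\tau\sqrt k/1024$ against some distribution and adversary.*

*Proof.* Let $b=\lfloor d/k\rfloor$, $\mathcal U=\mathcal U_b$ and $N=|\mathcal U|$. The last hypothesis gives

$$
\nu:=N(1-p)^n\ge1 .
$$

Split $\theta$ into blocks $\theta^{(1)},\dots,\theta^{(k)}\in\mathbb R^b$, ignoring any leftover coordinates. Arrange the blocks in $k_1$ groups of size $k_2$.

**The loss.** A record is a pair $z=(W,A)$. The set $W\subset[k]\times(\mathcal U\cup\{\bot\})$ lists recommendations and contains at most one pair from each group. The symbol $\bot$ is a placeholder. The set $A\subset[k]\times\mathcal U$ lists penalized directions. Define

$$
\ell(\theta,z)=\frac\tau2\sum_{\substack{(i,u)\in W\\u\ne\bot}}\Big(\frac1{\sqrt k}-\langle u,\theta^{(i)}\rangle\Big)_++\frac12\max_{(i,u)\in A}\Big(\langle u,\theta^{(i)}\rangle-\frac1{2\sqrt k}\Big)_+,
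$$

where an empty maximum is zero. This function is convex. The terms of the sum involve distinct blocks, so its Lipschitz constant is at most $(\tau\sqrt{k_1}+1)/2\le1$.

**The distributions.** For $v\in\mathcal U^k$ and $j\in[k]$, a record from $P_{v,j}$ is drawn as follows.

- Independently in each group, select at most one block, each block having probability $q$.
- A selected block $i\ne j$ contributes $(i,v_i)$ to $W$. If block $j$ is selected, it contributes $(j,\bot)$.
- Independently, put each pair of $[k]\times\mathcal U$ into $A$ with probability $p$, except for the pairs $(i,v_i)$ with $i\ne j$, which are never included.

Note that $P_{v,j}$ does not depend on $v_j$. The point with blocks $v_i/\sqrt k$ for $i\ne j$ and $0$ in block $j$ lies in $\Theta$ and has zero loss. So the excess risk equals the population loss $L_{v,j}\ge0$. Writing $x_i=\sqrt k\,\langle v_i,\theta^{(i)}\rangle$, we have

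$$
L_{v,j}(\theta)\ge\frac1{2\sqrt k}\Big[q\tau\sum_{i\ne j}(1-x_i)_++p\,(x_j-\tfrac12)_+\Big].\tag{6}
$$

**The adversary.** For a dataset, let $n_i$ be the number of records that select block $i$. Let $M_i$ be the set of $u\in\mathcal U$ such that no record penalizes $(i,u)$.

Draw $j$ and $(v_i)_{i\ne j}$ uniformly, and draw $S\sim P_{v,j}^n$. If $n_j\le F$ and $M_j\ne\emptyset$, the adversary chooses $v_j$ uniformly from $M_j$ and replaces every $(j,\bot)$ by $(j,v_j)$. Otherwise it does nothing. The attack changes none of the $n_i$ or $M_i$.

**A symmetric reference law.** Let $\bar P$ be the following law of $(v,S')$. The vector $v$ is uniform on $\mathcal U^k$. The records are drawn as above but with no exceptional block: each selected block $i$ contributes $(i,v_i)$, and no pair $(i,v_i)$ is ever penalized.

Fix $j$ and an outcome $(v,S')$ in the support of $\bar P$. Given $j$, the probability that the attack takes place and produces this outcome is $w_j\,\bar P(v,S')$, where

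$$
w_j=\frac{\nu}{|M_j|}\,\mathbf 1\{n_j\le F\}.
$$

Indeed, when $n_j\le F$ the two probabilities differ in only two factors. In the real experiment, all $n$ records must happen to omit $(j,v_j)$ from $A$, which has probability $(1-p)^n$. In addition, $v_j$ is chosen with probability $1/|M_j|$ instead of $1/N$.

Let $\theta$ be the learner's output on $S'$. Since losses are nonnegative, the average risk is at least

$$
\frac1k\,\mathbb E_{\bar P}\sum_{j=1}^kw_j\,L_{v,j}(\theta).\tag{7}
$$

**Many blocks could be the forged one.** Let $G=\{j:w_j\ge1/8\}$. Under $\bar P$ we have $\mathbb E\,n_j=F/4$ and $\mathbb E|M_j|\le1+\nu\le2\nu$. By Markov's inequality, each of the events $n_j>F$ and $|M_j|>8\nu$ has probability at most $1/4$. Hence $\mathbb E|G|\ge k/2$. By Jensen's inequality and $k\ge4$,

$$
\mathbb E\big[|G|(|G|-1)\big]\ge\frac k2\Big(\frac k2-1\Big)\ge\frac{k^2}8 .
$$

Sum (6) over $j\in G$ and use $p\ge q\tau k$. For every $\theta$, this gives

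$$
\sum_{j\in G}L_{v,j}(\theta)\ge\frac{q\tau(|G|-1)}{2\sqrt k}\sum_{j\in G}\Big[(1-x_j)_++(x_j-\tfrac12)_+\Big]\ge\frac{q\tau\,|G|(|G|-1)}{4\sqrt k}.
$$

So (7) is at least

$$
\frac1{8k}\cdot\frac{q\tau}{4\sqrt k}\cdot\frac{k^2}8=\frac{\eta\tau\sqrt k}{1024}.
$$

Some choice of $j$ and $(v_i)_{i\ne j}$ attains at least this average. ∎

*Proof of Theorem 4.3.* Assume $F\ge1$, since otherwise there is nothing to prove.

We first obtain the term $\eta$. Take the linear loss $\ell(\theta,z)=-\langle\theta,z\rangle$ with $\|z\|\le1$. Draw $v$ uniformly from $\{\pm d^{-1/2}\}^d$, and let each record equal $v$ with probability $p$ and $0$ otherwise. Then

$$
\mathcal E(\theta)=p\,(1-\langle\theta,v\rangle).\tag{8}
$$

Set $p=\eta/2$. With probability at least $1/2$, independently of $v$, at most $F$ records are nonzero. The adversary then sets them to zero. On this event the output is independent of $v$, so the risk is at least $\eta/4$.

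For the term $\psi$, let

$$
x=\min\Big\{\frac2\eta,\ \sqrt{\frac d{512F}}\Big\},\qquad k=\lfloor x\rfloor .
$$

Since $(\eta^3d/n)^{1/4}=\eta\,(d/F)^{1/4}$, the quantities $\psi$ and $\eta\sqrt x$ agree up to constant factors. If $x<4$, then $\psi=O(\eta)$ and we are done.

Otherwise, apply Lemma A.3 with $k_1=\tau=1$, $k_2=k$ and $p=qk\le1/2$. Its last hypothesis holds because

$$
1024\,n\log\frac1{1-p}\le2048\,np=512Fk,
$$

and $512Fk$ is an integer that is at most $d/k$. The lemma gives risk at least $\eta\sqrt k/1024\ge c\,\psi$. ∎

### A.3 Proof of Theorem 4.1

**Upper bound.** Every point of $\Theta$ has excess risk at most $2$. Run Algorithm 1 with

$$
\lambda=\max\Big\{\frac1{\sqrt m},\ \frac{\sqrt{2d/\rho}}m,\ \psi\Big\}.
$$

It is $\rho$-private, and $\kappa\le8\lambda$. If $\psi=\sqrt\eta$, then $\eta/\lambda\le\lambda$, and the first bound of Theorem 4.4 is $O(\lambda)$. Otherwise $d\eta^3/(n\lambda^3)=\psi^4/\lambda^3\le\lambda$, and the second bound is $O(\lambda+\eta)$.

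**Lower bound.** It suffices to treat each term separately. Theorem 4.3 covers $\eta+\psi$. The other two terms are standard and need no adversary; we include short proofs using the linear loss.

For the sampling term, let $z\in\{\pm e_1\}$ have mean $\pm\mu e_1$, where $\mu=1/(4\sqrt n)$. By Pinsker's inequality, the two laws of $S$ are within total variation distance $1/2$. The two excess risks sum to $2\mu$ at every $\theta$. So one of the expected risks is at least $\mu/2$.

For the privacy term, let $\rho<\infty$ and use (8) with $p=\min\{1,\sqrt{d/\rho}/(4n)\}$. If $pn<1$, then $p$ is dominated by the sampling term. Otherwise, the number $X$ of nonzero records satisfies

$$
\mathbb EX^2\le2p^2n^2\le\frac d{8\rho}.
$$

Let $Q^0$ be the output law on the all-zero dataset. Group privacy gives $D_1(\mathcal M(S)\|Q^0)\le\rho X^2$. Apply (1) with $\phi(\theta)=\frac d2\langle\theta,v\rangle$, and note that $\mathbb E_v\,e^{\phi(\theta)}\le e^{d/8}$ for each fixed $\theta\in\Theta$. Taking expectations yields

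$$
\frac d2\,\mathbb E\langle\mathcal M(S),v\rangle\le\rho\,\mathbb EX^2+\frac d8\le\frac d4 .
$$

By (8), the risk is at least $p/2$. ∎

### A.4 Gradient Descent without Noise (Theorem 5.1)

Let $p=\min\{1/2,\ d/(2048n)\}$ and $\lambda_0=\sqrt{p\eta}$. The hypotheses give $p\ge\eta$, and hence $p\ge\lambda_0$. We show that the risk is $\Omega(\lambda_0)$.

**Case 1: $\lambda>\lambda_0$.** Let every loss equal $-\frac{\lambda_0}2\langle e_1,\theta\rangle$, with no corruption. All iterates have norm at most $\gamma T\lambda_0/2\le1/2$. The excess risk is therefore at least $\lambda_0/4$.

**Case 2: $\lambda\le\lambda_0$.** Let $a=\min\{1,2\eta/\lambda\}$. A clean record is a set $A\subset\mathcal U_d$ that contains each vector independently with probability $p$. Its loss is

$$
\max_{w\in A}\big(\langle w,\theta\rangle-a/16\big)_+ .
$$

The minimum population loss is zero. Since $|\mathcal U_d|(1-p)^n\ge e^{d/1024-2pn}\ge1$, with probability at least $1/2$ some $u\in\mathcal U_d$ belongs to no record. The adversary then replaces $F$ records by records with loss $-\langle u,\theta\rangle$.

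With conditional probability at least $1/2$, the set $I$ contains at least half of the poisoned records. They then form a fraction $f\in[\eta,2\eta]$ of $I$. Every clean loss in the sample vanishes in a neighborhood of the segment $[0,au]$. By induction,

$$
\theta_t=\min\{1,(t-1)\gamma f\}\,u\ \in\ [0,au]\qquad\text{for all }t\le T .
$$

Consequently

$$
\langle\hat\theta,u\rangle\ge\frac{T-1}{2T}\min\Big\{1,\frac\eta\lambda\Big\}\ge\frac a8 .
$$

A fresh record contains $u$ with probability $p$, so $\mathcal E(\hat\theta)\ge pa/16$ on this event. The expected risk is at least $pa/64$. Finally, $pa\ge\min\{p,\ 2p\eta/\lambda_0\}\ge\lambda_0$. ∎

### A.5 Bounded Gradient Variance (Theorem 5.2)

Throughout, let $\tau=\sigma/\sqrt\eta\le1$, so that $r=\eta\tau\le\eta$.

**Part 1.** Apply Lemma A.3 with

$$
k_1=\lfloor1/\tau\rfloor,\qquad k_2=\lfloor1/\eta\rfloor,\qquad p=1-\sigma^2/4 .
$$

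Then $k\ge4$ and $1/(4r)\le k\le1/r$. Also $q\tau k\le1/4\le p$. The last hypothesis of the lemma follows from the assumed bound on $d$. The risk is at least $r\sqrt k/1024\ge\sqrt r/2048$.

It remains to check the variance condition for $P_{v,j}$. Fix $\theta,\theta'$ and put $\Delta=\|\theta-\theta'\|$. The two parts of the loss are independent, so we bound their contributions separately.

- In the recommendation part, the groups are independent and each selects at most one block. Its contribution to the variance is at most $\frac{q\tau^2}4\sum_i\|\theta^{(i)}-\theta'^{(i)}\|^2\le\sigma^2\Delta^2/16$.
- In the penalty part, fix a maximizing pair at $\theta$ and one at $\theta'$, among all pairs eligible for $A$. With probability at least $1-2(1-p)$, the set $A$ contains both. The difference of penalties then takes a fixed value, and otherwise it deviates from that value by at most $\Delta$. Its contribution is at most $2(1-p)\Delta^2=\sigma^2\Delta^2/2$.

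The total is less than $\sigma^2\Delta^2$.

**Part 2.** We combine a min-max estimator in the style of [LL20] with subsample-and-aggregate [NRS07].

First convolve every loss with $\mathcal N(0,\frac rdI_d)$. This preserves convexity, the Lipschitz bound and the variance condition, and it changes excess risks by at most $2\sqrt r$. We may thus assume that the losses are differentiable, with gradient covariance at most $\sigma^2I$.

*The learner.* Set $\lambda=\sqrt r$, $b=\lceil r^{-2}\rceil\le n$ and $t=\lceil2\eta b\rceil$. Since $\eta b\ge1$, we have $t\le3\eta b\le b/4$. Let $\mathrm{TM}$ denote the mean of $b$ numbers after the $t$ largest and the $t$ smallest are removed.

Form $\lfloor n/b\rfloor$ disjoint random batches of size $b$. For each batch, define

$$
f(\theta,\theta')=\mathrm{TM}\Big(\big(\ell(\theta,z'_i)-\ell(\theta',z'_i)\big)_i\Big)+\frac\lambda2\big(\|\theta\|^2-\|\theta'\|^2\big),
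$$

and let $\tilde\theta$ minimize $\max_{\theta'\in\Theta}f(\theta,\theta')$ over $\theta\in\Theta$. Average these points over the batches. The average has sensitivity at most $4b/n$. Add Gaussian noise that makes it $\rho$-private, and project onto $\Theta$. The noise has expected norm $O\big(b\sqrt d/(n\sqrt\rho)\big)$.

Let $\theta_\lambda$ minimize $L+\frac\lambda2\|\cdot\|^2$ over $\Theta$, so that $\mathcal E(\theta_\lambda)\le\lambda/2$. Since $L$ is $1$-Lipschitz, it suffices to prove that $\mathbb E\|\tilde\theta-\theta_\lambda\|=O(\sqrt r)$ for one batch.

*Concentration at $\theta_\lambda$.* For the clean records of the batch, put $\zeta_i=\nabla\ell(\theta_\lambda,z_i)-\nabla L(\theta_\lambda)$ and

$$
Z=\sup_{\|u\|\le1}\Big(-\frac1b\sum_i\min\{\langle\zeta_i,u\rangle,\tau\}\Big)\ge0 .
$$

For each fixed $u$, the expression inside the supremum has expectation $\mathbb E(\langle\zeta_1,u\rangle-\tau)_+\le\sigma^2/\tau=r$. Symmetrization and the contraction inequality, together with $\mathbb E\|\zeta_i\|^2\le1$, give

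$$
\mathbb EZ\le r+2/\sqrt b\le3r .
$$

For any unit vector $u$, the smallest $b-2t$ of the numbers $\langle\zeta_i,u\rangle$ sum to at least $-bZ-2t\tau$. Their mean is therefore at least $-r'$, where $r'=2(Z+6r)$ and $\mathbb E\,r'\le18r$.

*The error of one batch.* The number of corrupted records in the batch has mean and variance at most $\eta b$. By Chebyshev's inequality, it exceeds $t$ with probability at most $1/(\eta b)\le r$. Suppose that it does not.

Fix $\theta\in\Theta$ and let $x=\|\theta-\theta_\lambda\|$. By convexity, every uncorrupted record satisfies

$$
\ell(\theta,z'_i)-\ell(\theta_\lambda,z'_i)\ge\langle\nabla L(\theta_\lambda)+\zeta_i,\ \theta-\theta_\lambda\rangle .
$$

There are at most $t$ exceptions. So the $(i+t)$-th smallest left-hand side is at least the $i$-th smallest right-hand side. The trimmed mean of the left-hand sides is thus at least $\langle\nabla L(\theta_\lambda),\theta-\theta_\lambda\rangle-r'x$. By first-order optimality of $\theta_\lambda$,

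$$
f(\theta,\theta_\lambda)\ge\frac\lambda2x^2-r'x\ge-\frac{r'^2}{2\lambda}.\tag{9}
$$

The function $f$ is antisymmetric, so (9) gives $\max_{\theta'}f(\theta_\lambda,\theta')\le r'^2/(2\lambda)$. By the choice of $\tilde\theta$, it follows that $f(\tilde\theta,\theta_\lambda)\le r'^2/(2\lambda)$. Applying (9) at $\theta=\tilde\theta$ yields $\|\tilde\theta-\theta_\lambda\|\le3r'/\lambda$.

Including the event that the batch has more than $t$ corrupted records, we conclude that

$$
\mathbb E\|\tilde\theta-\theta_\lambda\|\le\frac{54r}\lambda+2r=O(\sqrt r).\qquad∎
$$
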